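# Incidental parameters in high-dimensional binary bigraphical models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The binary bigraphical model generates a $p\times q$ matrix by thresholding a latent matrix-normal variable, with a separate unknown threshold in every cell. We determine how many replicates $n$ are needed to overcome these $pq$ nuisance parameters. If $n$ exceeds a constant multiple of $\log q$, a bias-corrected tetrachoric estimator recovers the row correlations and row graph at the rate $\{\log p/(nq)\}^{1/2}$, which is optimal even when the latent data are observed. If $n=o(\log q)$, no procedure is uniformly accurate at any polynomial rate in $q$. We also measure what remains unknown with infinitely many columns. For two rows whose thresholds have a density bounded below on a square, the identified set of every nonzero latent correlation has diameter $\exp\{-\Theta(n^{3/2}\log n)\}$. Thus no fixed number of replicates gives identification, yet the ambiguity vanishes faster than exponentially. The proofs use the complex branches of the normal quantile function.

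*Some key words*: Bigraphical model; Latent Gaussian copula; Minimax rate; Neyman–Scott problem; Partial identification; Tetrachoric correlation.

## 1. INTRODUCTION

A Kronecker covariance model is attractive because every column of a data matrix carries information about the dependence among the rows. For Gaussian data, $n$ replicates of a $p\times q$ matrix act like $nq$ observations of the row variables, and the row graph can be learned even from one matrix (Zhou, 2014). Ning & Liu (2013) allowed an unknown monotone transformation in each cell, with the aim of retaining Gaussian accuracy. Their §6·1 introduced a version for binary data, without a rate of convergence. Fan et al. (2017) developed the theory for binary vectors. Applied to the $pq$ cells, their bound is $\{\log(pq)/n\}^{1/2}$, which does not improve as columns are added.

The obstacle is the incidental parameter problem of Neyman & Scott (1948). Ranks eliminate continuous margins exactly, but they do not eliminate thresholds. Two binary rows produce $q$ two-by-two tables, each of size $n$, with a common tetrachoric correlation and unrelated margins. A common odds ratio can be estimated from many small tables (Mantel & Haenszel, 1959), but probit models behave differently (Chamberlain, 2010). Bias corrections of fixed order require $n$ to grow as a power of the number of strata (Hahn & Newey, 2004; Dhaene & Jochmans, 2015; Bonhomme et al., 2024). In related panel models, Honoré & Tamer (2006) computed very small identified sets, Chernozhukov et al. (2013) obtained exponentially shrinking bounds on average effects, and Dhaene & Weidner (2023) constructed nearly unbiased estimating equations. We know of no earlier result for a probit-type model that determines either the necessary growth of $n$ or the order of the identified set for the common parameter.

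In this paper, we answer both questions for the binary bigraphical model. Theorem 1 gives an estimator with error $\{\log p/(nq)\}^{1/2}+e^{-cn}$ under unknown column dependence. Theorem 2 shows that fewer than logarithmically many replicates rule out every polynomial rate, both for estimation and for detecting an edge. The threshold for Gaussian accuracy is therefore $n\asymp\log q$. Theorem 3 gives matching inner and outer bounds on the identified set, with exponent $n^{3/2}\log n$.

Unbiased estimation of an approximating polynomial, and lower bounds by moment matching, are established methods (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016; Jiao & Han, 2020). Our main new tool is a sharp bound on how small a polynomial can be on the graph of the Gaussian copula. Coman & Poletsky (2003) proved a bound of this kind for the exponential curve. Constructing a small polynomial by counting coefficients is the classical auxiliary function method of transcendence theory.

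## 2. BACKGROUND

### 2·1. *Notation*

The spectral and elementwise maximum norms are $\|\cdot\|_{\rm s}$ and $\|\cdot\|_{\max}$. For a polynomial $P$, $\|P\|_1$ is the sum of the moduli of its coefficients. Fix $L>0$. For a function $F$ of one or two variables, $\|F\|_2$ and $\|F\|_\infty$ refer to the uniform distribution on $K=[-L,L]$ or $K=[-L,L]^2$. If $F$ is entire, $|F|_R$ is its maximum modulus when each argument has modulus at most $R$. Total variation distance is denoted by TV. The positive constants $c$ and $C$ may change from line to line.

### 2·2. *The binary bigraphical model*

Let $U$ and $V$ be positive-definite correlation matrices of orders $p$ and $q$. We observe $n$ independent copies of the matrix $Y$, where
$$Y_{ik}=I(Z_{ik}\le\Delta_{ik}),\qquad {\rm vec}(Z)\sim N_{pq}(0,V\otimes U).$$
The real thresholds $\Delta_{ik}$ are unknown and are shared by the replicates. This is the model of Ning & Liu (2013, §6·1), after absorbing the transformations into the thresholds and reversing the sign of $Z$. The row graph is the off-diagonal support of $A=U^{-1}$. Statements about columns follow by transposition.

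### 2·3. *The tetrachoric function*

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and $\Phi_2$ and $\phi_2$ their bivariate versions. The identity of Plackett (1954),
$$\Phi_2(a,b;\rho)=\Phi(a)\Phi(b)+\int_0^\rho\phi_2(a,b;r)\,dr,\tag{1}$$
extends $\Phi_2$ to an entire function of $(a,b)$. We describe a two-by-two table by its two marginal success probabilities and its joint success probability,
$$(u,v,w)=\pi_\rho(a,b)=\{\Phi(a),\Phi(b),\Phi_2(a,b;\rho)\}.$$
For $|\rho|$ bounded away from one, each coordinate of $\pi_\rho$ satisfies $|\cdot|_R\le\exp(CR^2)$ for $R\ge1$.

Let $\mathcal S$ be the set of tables with four positive cells, and $\mathcal S_\eta$ the subset with all cells at least $\eta$. By (1) and the implicit function theorem, $\rho=g(u,v,w)$ for a real-analytic function $g$ on $\mathcal S$. We write $g_\alpha=\partial^\alpha g/\alpha!$ for its Taylor coefficients.

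## 3. ESTIMATION

Fix tuning constants $\eta,\kappa>0$ and let $\nu=\lfloor n/2\rfloor\ge1$. For rows $i\ne j$ and column $k$, let $W_s$ be the value of $(Y_{ik},Y_{jk},Y_{ik}Y_{jk})^{\rm T}$ in replicate $s$.

*Step* 1. Let $\tilde\pi$ be the mean of $W_1,\ldots,W_\nu$, and set $S_k=I(\tilde\pi\in\mathcal S_\eta)$.

*Step* 2. Define $H_\alpha$ by the following identity in $t\in\mathbb C^3$:
$$\prod_{s=\nu+1}^{2\nu}\{1+t^{\rm T}(W_s-\tilde\pi)\}=\sum_{|\alpha|\le\nu}\frac{\nu!}{\alpha!\,(\nu-|\alpha|)!}H_\alpha t^\alpha.\tag{2}$$

*Step* 3. If $S_k=1$, let $T_k^\circ=\sum_{|\alpha|\le\kappa\nu}g_\alpha(\tilde\pi)H_\alpha$, and let $T_k$ be its truncation to $[-2,2]$. Otherwise set both to zero.

*Step* 4. Set $\hat U_{ij}=\sum_kS_kT_k/\sum_kS_k$, with $0/0=0$, and $\hat U_{ii}=1$.

Write $\pi=E(W_1)$. Taking expectations in (2) gives $E(H_\alpha\mid\tilde\pi)=(\pi-\tilde\pi)^\alpha$. Step 3 therefore estimates a Taylor polynomial whose degree is proportional to $n$. The next result shows that so high a degree does not change the order of the variance. Let $\hat\pi$ be the mean of $W_{\nu+1},\ldots,W_{2\nu}$, and put $\xi=\|\tilde\pi-\pi\|_{\max}+\|\hat\pi-\pi\|_{\max}$.

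PROPOSITION 1. *For each $\eta\in(0,1/4)$ there is $\kappa_0>0$ such that, if $0<\kappa\le\kappa_0$, the variable $\zeta_k=S_k\{T_k-g(\pi)\}$ satisfies*
$$|E\zeta_k|\le Ce^{-cn},\qquad|\zeta_k|\le C(\xi+n^{-1/2})$$
*for all $n\ge2$ and $\pi\in\mathcal S$. The constants depend only on $\eta$ and $\kappa$.*

All proofs are given in the Appendix.

## 4. ASYMPTOTIC PROPERTIES

### 4·1. *Rates of convergence*

*Condition* 1. There is $\rho_*<1$ such that $|U_{ij}|\le\rho_*$ for all $i\ne j$.

*Condition* 2. There is $\beta>0$ such that, for every $i\ne j$, at least $\beta q$ columns satisfy $\max(|\Delta_{ik}|,|\Delta_{jk}|)\le L$.

The other thresholds are unrestricted, and the columns in Condition 2 need not be known. Choose $\eta$ so that $\pi_\rho(K)\subset\mathcal S_{2\eta}$ for $|\rho|\le\rho_*$, and take $\kappa=\kappa_0$.

THEOREM 1. *Under Conditions* 1 *and* 2*, for all $n,p\ge2$, $q\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*
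$$\|\hat U-U\|_{\max}\le C\left[\left\{\frac{\|V\|_{\rm s}(\log p+t)}{nq}\right\}^{1/2}+e^{-cn}\right].\tag{3}$$
*The constants depend only on $\eta$ and $\beta$.*

Let $\epsilon_n$ be the right side of (3), and let $M_1$ bound the $L_1$ norms of the columns of $A$. Following Cai et al. (2011), let column $j$ of $\hat A$ minimize the $L_1$ norm of $x$ subject to $\|\hat Ux-e_j\|_{\max}\le M_1\epsilon_n$, where $e_j$ is the $j$th coordinate vector.

COROLLARY 1. *On the event* (3)*, $\|\hat A-A\|_{\max}\le2M_1^2\epsilon_n$. Thresholding at this level recovers the row graph if every edge has $|A_{ij}|>4M_1^2\epsilon_n$.*

### 4·2. *The necessary number of replicates*

THEOREM 2. *For every $\gamma\in(0,1)$ there is $C_\gamma$, depending only on $\gamma$ and $L$, with the following property. For all $n,q\ge1$ and $p\ge3$, there are correlation matrices $U_0$ and $U_1$, within $\gamma$ of $I_p$ in spectral norm, such that:*

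(i) *the graph of $U_0^{-1}$ has edges $\{1,2\}$ and $\{2,3\}$, and that of $U_1^{-1}$ has the further edge $\{1,3\}$;*

(ii) *$\|U_1-U_0\|_{\max}$ and the moduli of all nonzero entries of both inverses are at least $q^{-\gamma}e^{-C_\gamma n}$;*

(iii) *when $V=I_q$, every test $\psi$ satisfies*
$$\sup_{\|\Delta\|_{\max}\le L}{\rm pr}_{U_0,\Delta}(\psi=1)+\sup_{\|\Delta\|_{\max}\le L}{\rm pr}_{U_1,\Delta}(\psi=0)\ge1-\gamma.$$

Fix $M_0>1$. Let $\mathfrak R$ be the minimax value of $E\|\hat U-U\|_{\max}$ when $\|\Delta\|_{\max}\le L$ and the eigenvalues of $U$ and $V$ lie in $[1/M_0,M_0]$. Put $\mathfrak r=\min[1,\{\log p/(nq)\}^{1/2}]$.

COROLLARY 2. *Let $p\ge3$ and $q\to\infty$. If $n\ge C\log q$, then $\mathfrak R\asymp\mathfrak r$. If $n=o(\log q)$, then $\mathfrak R\ge q^{-o(1)}$. If $\log p\le q^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\mathfrak R=O(\mathfrak r)$ requires $n\ge c\log q$.*

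*Remark* 1. The cost is due to the unknown thresholds. If they were known, one could match the sample mean of $Y_{ik}Y_{jk}$ to $q^{-1}\sum_k\Phi_2(\Delta_{ik},\Delta_{jk};\rho)$. The concentration argument of Theorem 1 would then give (3) without the exponential term, even for $n=1$. In the proof of Theorem 2, only one row has unknown thresholds.

### 4·3. *The identified set*

Consider two rows with correlation $\rho$ and $V=I_q$. Suppose that the threshold pairs are drawn independently from an unknown distribution $G$ on $K=[-L,L]^2$. Let $Q^n_{\rho,G}$ be the law of the $n$ replicates of one column. Infinitely many columns reveal exactly this law. Define
$$d_n(\rho')=\min_{G'}{\rm TV}(Q^n_{\rho,G},Q^n_{\rho',G'}),$$
where $G'$ ranges over all distributions on $K$. The identified set is $\{\rho'\in(-1,1):d_n(\rho')=0\}$, and it decreases with $n$.

THEOREM 3. *Let $0<|\rho|<1$, and let $G$ have a density bounded away from zero on $K$. There are $c$, $C$ and $n_0$ such that, for $n\ge n_0$ and $\rho'\in(-1,1)$:*

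(i) *if $|\rho'-\rho|\le\exp(-Cn^{3/2}\log n)$, then $d_n(\rho')=0$;*

(ii) *if $|\rho'-\rho|\ge\exp(-cn^{3/2}\log n)$, then $d_n(\rho')\ge c|\rho'-\rho|^C$.*

COROLLARY 3. *There is an estimator $\hat\rho$ such that, under the conditions of Theorem* 3*, for some $\gamma>0$ and any $n=n(q)\ge n_0$,*
$$|\hat\rho-\rho|=O_{\rm p}\{q^{-\gamma}+\exp(-cn^{3/2}\log n)\}\qquad(q\to\infty).$$

*Remark* 2. By Corollary 3 and Theorem 3(i), polynomial rates near a fixed nonzero correlation begin at $n\asymp(\log q/\log\log q)^{2/3}$. The uniform threshold is larger, and the difficult cases in Theorem 2 have correlations tending to zero. Zero itself is identified when $n\ge2$, since $w-uv$ has the sign of $\rho$.

*Remark* 3. The expectation of any statistic of a table of size $n$ is a polynomial of degree at most $n$ in $(u,v,w)$. Such polynomials have about $n^3/6$ coefficients, while vanishing to order $d$ on a surface imposes about $d^2/2$ conditions. This explains the exponent $3/2$. Counting cannot show that the exponent is sharp: the tables with a given odds ratio lie on a quadric, so for them an exact equation exists with $n=2$. Both halves of Theorem 3 rest on the following result.

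PROPOSITION 2. *Let $\mathcal R\subset(0,1)$ be a compact interval. There is $C$, depending only on $\mathcal R$ and $L$, such that for every integer $J\ge1$, all sufficiently large $m$, all $\rho\in\mathcal R$ and every real polynomial $P(u,v,w)$ of degree at most $m$,*
$$\max_{0\le j<J}\|(\partial_w^jP)\circ\pi_\rho\|_2\ge\|P\|_1\exp(-CJ^{-1/2}m^{3/2}\log m).$$

## 5. EXTENSIONS

Theorem 1 uses no structure of $V$ beyond its spectral norm. It therefore applies to each mode of a binary array with separable latent correlation, with $q$ the product of the other dimensions. It also applies to ordinal cells dichotomized at fixed categories, provided that Condition 2 holds.

The results determine orders of magnitude. We have not matched the constants in the threshold $n\asymp\log q$, or found the exact minimax rate below it. The value of $\kappa_0$ supplied by the proof is very conservative, and we have not studied the estimator numerically.

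## APPENDIX

### *Proof of Proposition* 1

We drop the index $k$ and put $\rho=g(\pi)$. By compactness, there is $r_0\in(0,1)$ with the following property. For each $x\in\mathcal S_\eta$, the real cube of radius $r_0$ about $x$ lies in $\mathcal S$, and $g$ extends holomorphically to the corresponding polydisc with $|g|\le2$. Hence $|g_\alpha(x)|\le2r_0^{-|\alpha|}$. Hoeffding's inequality gives
$${\rm pr}(\xi>t)\le12\exp(-\nu t^2/2).\tag{A1}$$

Let $1\le d=|\alpha|\le\nu/2$. Since $|1+z|\le\exp({\rm Re}\,z+|z|^2/2)$, the product in (2) has modulus at most $\exp(3\nu\tau\xi+9\nu\tau^2/2)$ when $|t_1|=|t_2|=|t_3|=\tau$. Apply Cauchy's estimate with $\tau=d/[\nu\{\xi+(d/\nu)^{1/2}\}]$, and use $\alpha!(\nu-d)!/\nu!\le(2d/\nu)^d$. This gives
$$|H_\alpha|\le[2e^8\{\xi+(d/\nu)^{1/2}\}]^d.$$
There are at most $3^d$ multi-indices of order $d$. Thus, if $S=1$ and $\kappa\le1/2$,
$$|T^\circ-g(\tilde\pi)|\le2\sum_{1\le d\le\kappa\nu}[C_1\{\xi+(d/\nu)^{1/2}\}]^d,\qquad C_1=6e^8/r_0.\tag{A2}$$

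Set $\xi_0=1/(16C_1)$ and $\kappa_0=\xi_0^2/\{4\log(3C_1)\}$. If $S=1$ and $\xi\le\xi_0$, each bracket in (A2) is at most $1/8$. The right side is then at most $\min\{2/7,C(\xi+n^{-1/2})\}$, and the Taylor series at $\tilde\pi$ gives the same bound for $|g(\tilde\pi)-\rho|$. Hence $T=T^\circ$, and the bound on $|\zeta|$ holds. If $\xi>\xi_0$, that bound holds because $|\zeta|\le3$.

Let $\mathcal E=\{S=1,\ \|\tilde\pi-\pi\|_{\max}\le\xi_0\}$. On $\mathcal E$, the Taylor polynomial $E(T^\circ\mid\tilde\pi)$ is within $C8^{-\kappa\nu}$ of $\rho$. The difference $\zeta-I(\mathcal E)(T^\circ-\rho)$ vanishes unless $\xi>\xi_0$, and by (A2) its modulus never exceeds $C(3C_1)^{\kappa\nu}$. Therefore
$$|E\zeta|\le C8^{-\kappa\nu}+C(3C_1)^{\kappa\nu}\exp(-\nu\xi_0^2/2)\le Ce^{-cn}.\qquad\square$$

### *Proofs of Theorem* 1 *and Corollary* 1

We use Theorem 1(i) of Chen et al. (2015). If centred jointly Gaussian vectors $X_1,\ldots,X_q$ have a covariance matrix bounded above by $\lambda$ times its block diagonal, then
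$$E\prod_kf_k(X_k)\le\prod_k\{Ef_k(X_k)^\lambda\}^{1/\lambda}\tag{A3}$$
for nonnegative measurable $f_k$. Fix $i\ne j$, and let $X_k$ contain the $2n$ latent variables in these rows and column $k$. Then ${\rm cov}(X_k,X_l)=V_{kl}\,{\rm var}(X_1)$, so (A3) holds with $\lambda=\|V\|_{\rm s}$.

Proposition 1 and (A1) give $E\exp\{s(\zeta_k-E\zeta_k)\}\le\exp(Cs^2/n)$ for all real $s$. Let $\mathcal K$ be the set of columns in Condition 2. For $k\in\mathcal K$ we have $1-S_k\le3\xi/\eta$. Thus $1-S_k$ satisfies the same exponential bound and has mean at most $Cn^{-1/2}$.

Put $\epsilon=\{\lambda x/(nq)\}^{1/2}$. By (A3) and Chernoff's inequality, with probability at least $1-3e^{-x}$,
$$\Big|\sum_k\zeta_k\Big|\le Cq(\epsilon+e^{-cn}),\qquad\sum_{k\in\mathcal K}(1-S_k)\le Cq(\epsilon+n^{-1/2}).$$
If $\epsilon$ and $n^{-1}$ are below a suitable constant, then $\sum_kS_k\ge\beta q/2$, and $\hat U_{ij}-U_{ij}=\sum_k\zeta_k/\sum_kS_k$ obeys the required bound. Otherwise the bound follows from $|\hat U_{ij}-U_{ij}|\le3$ on enlarging $C$. A union bound with $x=t+\log(3p^2)$ proves (3).

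On this event, column $j$ of $A$ is feasible, so the minimizer $\hat x$ has $L_1$ norm at most $M_1$. Hence $\|U\hat x-e_j\|_{\max}\le2M_1\epsilon_n$. Multiplication by $A$ proves Corollary 1. $\square$

### *Auxiliary results*

LEMMA 1. *There is $C_0$, depending only on $L$, such that every entire function $F$ of one or two variables satisfies*
$$|F|_R\le(C_0R)^d\|F\|_2+2^{-d}|F|_{C_0R}$$
*for all $R\ge\max(1,L)$ and all integers $d\ge1$.*

*Proof.* Let $F_d$ be the Taylor polynomial of degree $d-1$ at the origin, and put $B=|F|_{\Lambda R}$ with $\Lambda\ge2$. Cauchy's estimate on complex lines gives $|F-F_d|_R\le2B\Lambda^{-d}$ and $\|F-F_d\|_\infty\le2B\{L/(\Lambda R)\}^d$. Expansion in Legendre polynomials gives $\|F_d\|_1\le C^d\|F_d\|_2$. Thus
$$|F|_R\le(CR)^d\|F\|_2+2B(CL/\Lambda)^d+2B\Lambda^{-d}.$$
Take $\Lambda=8\max(1,CL)$ and $C_0=\max(C,\Lambda)$. $\square$

LEMMA 2. *Let $f_i$ and $f_i'$ be finite families of real functions with $f_1=f_1'=1$, $|f_i|\le B$ and $|f_i-f_i'|\le\theta$. Suppose that a distribution $G$ satisfies $\sum|c_i|\le\Lambda\|\sum c_if_i\|_{L_2(G)}$ for all real $c_i$. If $B\Lambda^2\theta\le1$, there is a distribution $G'\ll G$ with $\int f_i\,dG'=\int f_i'\,dG$ for every $i$.*

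*Proof.* The $f_i$ are linearly independent, so some $h=\sum c_if_i$ satisfies $\int f_ih\,dG=\int(f_i'-f_i)\,dG$ for all $i$. Then $\int h^2\,dG\le\theta\sum|c_i|$, whence $\sum|c_i|\le\Lambda^2\theta$ and $|h|\le1$. Since $\int h\,dG=0$, we may take $dG'=(1+h)\,dG$. $\square$

We need two classical facts (Olver et al., 2010, §§7.12–7.13). As $z\to\infty$ in the right half-plane,
$$\frac{1-\Phi(z)}{\phi(z)}\sim\sum_{j\ge0}(-1)^j(2j-1)!!\,z^{-2j-1}.\tag{A4}$$
Also, the equation $\Phi(z)=1/2$ has solutions $z_k$ in the first quadrant with
$$z_k^2=4\pi{\rm i}k-\log k+O(1)\qquad(k\to\infty).\tag{A5}$$
Since $\phi$ has no zeros, $\Phi$ has a holomorphic local inverse $a_k$ with $a_k(1/2)=z_k$.

### *Proofs of Theorem* 2 *and Corollary* 2

Fix an integer $\ell\ge2/\gamma$. Constants in this proof may depend on $\gamma$ and $L$. For small $\epsilon>0$ and $s\in[1,2]$, set
$$U_{12}=U_{23}=s\epsilon,\qquad U_{13}=\epsilon^2,$$
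with all other correlations zero. All thresholds are zero except those of row 2.

Consider a column in which row 2 has threshold $b$. Put $\sigma_i=2Y_i-1$ and
$$v=\Phi(b),\qquad x_{\epsilon,s}(b)=\epsilon^{-1}E(\sigma_1Y_2),\qquad y_{\epsilon,s}(b)=\epsilon^{-2}E(\sigma_1\sigma_3Y_2).$$
The law of $(\sigma_1,\sigma_3)$ does not depend on $s$ or $b$, and
$${\rm pr}(\sigma_1,\sigma_3,Y_2=1)=\{v+(\sigma_1+\sigma_3)\epsilon x+\sigma_1\sigma_3\epsilon^2y\}/4.$$
Thus all eight cell probabilities are affine in $(v,\epsilon x,\epsilon^2y)$, with bounded coefficients that do not depend on $s$ or $b$.

Given $Z_2=z$, the means of $\sigma_1$ and $\sigma_1\sigma_3$ are
$$2\Phi(t)-1,\qquad\{2\Phi(t)-1\}^2+4\int_0^r\phi_2(t,t;r')\,dr',$$
where $t=-s\epsilon z/(1-s^2\epsilon^2)^{1/2}$ and $r=\epsilon^2(1-s^2)/(1-s^2\epsilon^2)$. For real $z$, these means and their derivatives in $s$ are bounded by $C\epsilon|z|$ and $C\epsilon^2(1+z^2)$, respectively. Integrate them against $\phi(z)$ over $(-\infty,0]$ and then along the segment from $0$ to $b$. It follows that $x$ and $y$ are entire in $b$. On $K$ they are bounded and Lipschitz in $s$, uniformly in $\epsilon$. As $\epsilon\to0$, locally uniformly in $b\in\mathbb C$,
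$$x_{\epsilon,1}\to x_0=(2/\pi)^{1/2}\phi(b),\qquad y_{\epsilon,1}\to y_0=(2/\pi)\{\Phi(b)-b\phi(b)\}.$$

The monomials $x_0^iy_0^j$ are linearly independent on the set $\{z_k\}$. Otherwise, since $\Phi(z_k)=1/2$, a nonzero polynomial in $z$ and $\{1-\Phi(z)\}/\phi(z)$ would vanish at every $z_k$. Substituting (A4) into it would give the zero formal series, because a leading nonzero term would dominate as $k\to\infty$. The series in (A4) would then be algebraic, and hence convergent near infinity by Puiseux's theorem. But that series diverges everywhere.

We can therefore choose $\ell(\ell+1)/2$ of the points $z_k$ at which the monomials with $i+j<\ell$ form a nonsingular matrix. By continuity, the matrix with entries $(x_{\epsilon,1}^iy_{\epsilon,1}^j)\{a_k(v)\}$ has a bounded inverse for small $\epsilon$ and for $v$ in a fixed disc about $1/2$. Let
$$F=\sum_{i+j<\ell}P_{ij}(\Phi)\,x_{\epsilon,1}^iy_{\epsilon,1}^j,\qquad\deg P_{ij}\le n,\qquad\Sigma=\sum_{i+j<\ell}\|P_{ij}\|_1.$$
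The factor $P_{ij}(\Phi)$ takes the same value $P_{ij}(v)$ at all the points $a_k(v)$. Inverting the matrix gives $|P_{ij}(v)|\le C|F|_R$ on the disc, for a fixed $R$. By Cauchy's estimate, $\Sigma\le e^{Cn}|F|_R$. Also $|F|_{C_0R}\le e^{Cn}\Sigma$. Lemma 1, with $d$ a large multiple of $n$, now yields
$$\Sigma\le e^{Cn}\|F\|_2.\tag{A6}$$

Let $G$ be uniform on $[-L,L]$, and let $\theta=e^{-C'n}$ with $C'$ large. By (A6) and Lemma 2, there is a distribution $G'$ on $[-L,L]$ such that
$$\int\Phi^hx_{\epsilon,1}^iy_{\epsilon,1}^j\,dG'=\int\Phi^hx_{\epsilon,1+\theta}^iy_{\epsilon,1+\theta}^j\,dG\qquad(h\le n,\ i+j<\ell).$$
Define $U_0$ by $s=1$ and $U_1$ by $s=1+\theta$. Draw the thresholds of row 2 independently from $G'$ under $U_0$, and from $G$ under $U_1$.

Given $b$, each of the $8^n$ outcomes in the first three rows of a column has probability equal to a product of $n$ cell probabilities. On expanding this product, the terms of degree less than $\ell$ in $(x,y)$ have equal integrals under the two priors. The remaining terms total at most $C^n\epsilon^\ell$. The other rows are independent of these three and have the same law under both hypotheses. The two laws of the full data are thus within $qC^n\epsilon^\ell$ in total variation.

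Take $\epsilon=c(qC^n)^{-1/\ell}$ with $c$ small. The distance is then at most $\gamma$, which proves (iii). Parts (i) and (ii) follow from $\|U_1-U_0\|_{\max}=\theta\epsilon$ and
$$A_{13}=\epsilon^2(s^2-1)/\det U,\qquad A_{12}=A_{23}=-s\epsilon(1-\epsilon^2)/\det U.$$

For Corollary 2, integrating the tail bound in Theorem 1 gives $\mathfrak R\le C(\mathfrak r+e^{-cn})$. Theorem 2 gives $\mathfrak R\ge cq^{-\gamma}e^{-C_\gamma n}$ for all small $\gamma$. Finally, take $V=I_q$ and reveal the latent data. For small $\theta$, the matrices $I_p+\theta(e_1e_j^{\rm T}+e_je_1^{\rm T})$, $j\ge2$, are $\theta$-separated, and each gives a Kullback–Leibler divergence of at most $nq\theta^2$ from $U=I_p$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives $\mathfrak R\ge c\mathfrak r$. These three bounds imply all the assertions. $\square$

### *Proof of Proposition* 2

We find many well-separated complex values of $w$ above the same point $(u,v)$, and then interpolate. Let $N$ be large and $k,l\in[N,2N]$. Error terms are uniform in $k$, $l$ and $\rho\in\mathcal R$, and constants do not depend on $J$.

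*Step* 1*: the branches.* By (A4), $\phi(z_k)/z_k=1/2+O(N^{-1})$. Hence, for $|s|\le2$,
$$\Phi(z_k+s/z_k)=\frac12+\frac{\phi(z_k)}{z_k}\int_0^s\exp\{-x-x^2/(2z_k^2)\}\,dx=1-\frac{e^{-s}}2+O(N^{-1}).$$
By Rouché's theorem on $|s|=1$, the branch $a_k$ is holomorphic on $|u-1/2|\le1/4$, with
$$a_k(u)=z_k+\{s(u)+O(N^{-1})\}/z_k,\qquad s(u)=-\log(2-2u).$$
Put $a=a_k(u)$ and $b=\overline{a_l(\bar v)}$, so that $\Phi(a)=u$ and $\Phi(b)=v$. Then $|a|,|b|\le R=CN^{1/2}$ and, with errors $O(N^{-1})$,
$$a^2=z_k^2+2s(u),\quad b^2=\bar z_l^2+2s(v),\quad ab=z_k\bar z_l+\frac{\bar z_l}{z_k}s(u)+\frac{z_k}{\bar z_l}s(v).\tag{A7}$$
By (A5), $z_k=(4\pi k)^{1/2}\exp\{{\rm i}\pi/4+{\rm i}(\log N)/(8\pi k)+O(N^{-1})\}$. Therefore
$${\rm Re}(a^2+b^2)=-2\log N+O(1),\qquad{\rm Re}(ab)=4\pi(kl)^{1/2}+O(1),$$
and ${\rm Im}(\bar z_l/z_k)=-(l/k)^{1/2}+O(N^{-1})$.

Let $h(r)=-(a^2-2rab+b^2)/\{2(1-r^2)\}$. On $[0,\rho]$ we have ${\rm Re}\,h'\ge cN$ and $|h'|+|h''|\le CN$. Integration by parts in (1) gives
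$$\omega_{kl}:=\Phi_2(a,b;\rho)-uv=\frac{e^{h(\rho)}\{1+O(N^{-1})\}}{2\pi(1-\rho^2)^{1/2}h'(\rho)}.$$
In particular,
$$\log|\omega_{kl}|=\frac{4\pi\rho(kl)^{1/2}+\rho^2\log N}{1-\rho^2}+O(1),\tag{A8}$$
so $e^{cN}\le|\omega_{kl}|\le e^{CN}$. By (A7), $\log\omega_{kl}$ is the sum of a term free of $u$, the term $-(1-\rho\bar z_l/z_k)s(u)/(1-\rho^2)$, and a holomorphic error $O(N^{-1})$. By Cauchy's estimate, for real $u,v\in[0.4,0.6]$,
$$\frac{\partial}{\partial u}\arg\omega_{kl}=-\frac{\rho(l/k)^{1/2}}{(1-\rho^2)(1-u)}+O(N^{-1}).\tag{A9}$$

*Step* 2*: separation.* Restrict $k$ and $l$ to multiples of a large fixed integer $H$. The map $(k,l)\mapsto\{(kl)^{1/2},N(l/k)^{1/2}\}$ is bi-Lipschitz on $[N,2N]^2$, with absolute constants. By (A8) and (A9), any two distinct pairs therefore satisfy one of two alternatives. Either their values of $\log|\omega|$ differ by at least one, or the difference of their arguments is monotone in $u$, with speed between $N^{-1}$ and $C$.

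In the second case, that difference is within $N^{-6}$ of $2\pi\mathbb Z$ only on a set of $u$ of measure $O(N^{-5})$. There are $O(N^4)$ comparisons. Thus, for each $v\in[0.4,0.6]$, there is a set of $u\in[0.4,0.6]$, of measure at least $0.1$, on which the points $w_{kl}=uv+\omega_{kl}$ have mutual distances at least $cN^{-6}e^{cN}\ge1$.

*Step* 3*: interpolation.* Take $N=H\lceil\{(m+1)/J\}^{1/2}\rceil$. Put $F_j=(\partial_w^jP)\circ\pi_\rho$ and $B=\max_{j<J}|F_j|_R$. For $(u,v)$ as in Step 2, choose $m+1$ nodes from the $w_{kl}$, using each at most $J$ times and listing equal nodes consecutively.

At these nodes, the derivatives of $P(u,v,\cdot)$ of order less than $J$ are bounded by $B$. By the usual recursion, its divided differences on $d+1$ consecutive nodes are bounded by $2^dB$. Newton's formula then gives $\|P(u,v,\cdot)\|_1\le e^{CmN}B$.

By Remez's inequality (Borwein & Erdélyi, 1995, §5.1), a polynomial of degree at most $m$ that is bounded by one on a subset of $[0.4,0.6]$ of measure $0.1$ has coefficient norm at most $C^m$. Applying this first in $u$ and then in $v$ gives $\|P\|_1\le e^{CmN}B$.

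For large $m$, we also have $|F_j|_{C_0R}\le e^{CmN}\|P\|_1$ for $j<J$. Lemma 1, with $d$ a large multiple of $mN$, gives
$$\|P\|_1\le\exp(CmN\log N)\max_{j<J}\|F_j\|_2.$$
Since $N\le C(m/J)^{1/2}$, the proposition follows. $\square$

### *Proof of Theorem* 3

Reversing the second binary variable maps $(\rho,a,b)$ to $(-\rho,a,-b)$, so we may assume $\rho>0$. Put $\delta=|\rho'-\rho|$, and let $\mathcal R\subset(0,1)$ be a compact interval with $\rho$ in its interior.

For (i), let $f_i$ and $f_i'$ be the monomials of degree at most $n$, evaluated at $\pi_{\rho'}$ and $\pi_\rho$ respectively. They are bounded by one and differ by at most $Cn\delta$. Proposition 2 with $J=1$ verifies the hypothesis of Lemma 2 with $\Lambda=\exp(Cn^{3/2}\log n)$. If $Cn\delta\Lambda^2\le1$, some $G'$ therefore matches all these moments. Every outcome probability is a linear combination of them, so $Q^n_{\rho',G'}=Q^n_{\rho,G}$.

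For (ii), first suppose that $\delta\ge\delta_0$, for a fixed $\delta_0>0$. Choose $\eta$ with $\pi_\rho(K)\subset\mathcal S_{2\eta}$. By Proposition 1, the bounded statistic $S(T-\rho')$ has mean $O(e^{-cn})$ under every $Q^n_{\rho',G'}$. Under $Q^n_{\rho,G}$ its mean is $(\rho-\rho')E(S)+O(e^{-cn})$, and $E(S)\ge1/2$ for large $n$. Hence $d_n(\rho')\ge c\delta$ for large $n$.

It remains to treat $0<\delta<\delta_0$, where $\delta_0$ may be as small as we wish. Write $D=m^{3/2}(\log m)/50$. Fix $J$ so large that the factor in Proposition 2 is at least $e^{-D}$. Let $m$ be the least integer with $D\ge J\log(1/\delta)$. For small $\delta_0$, the integer $m$ is large and $D\le2J\log(1/\delta)$. With $J'=10J$, we then have
$$\delta^J\ge e^{-D},\qquad\delta^{J'}\le e^{-5D}.\tag{A10}$$
The assumption in (ii), with $c$ small, ensures that $4m\le n$. We show that $d_n(\rho')>e^{-9D}\ge\delta^{18J}$.

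Suppose instead that some $G'$ attains a distance of at most $e^{-9D}$. Every monomial in $(u,v,w)$ of degree at most $n$ is the conditional probability of an event, so its integrals under the two mixtures differ by at most $e^{-9D}$. Apply this to $\tilde P^2$, where $\tilde P$ is a real polynomial with degree at most $2m$ and $\|\tilde P\|_1\le e^m$. Since the density of $G$ is bounded below,
$$\|\tilde P\circ\pi_\rho\|_2\le C(\|\tilde P\circ\pi_{\rho'}\|_\infty+e^{-4D}).\tag{A11}$$
We contradict (A11) by applying it to successive translates of one polynomial.

*Step* 1*: a small polynomial.* Let $d=\lfloor m^{3/2}/2\rfloor$. Polynomials of degree at most $m$ have more than $m^3/6>d(d+1)/2$ coefficients. There is thus a real $P$ of this degree, with $\|P\|_1=1$, such that $P\circ\pi_{\rho'}$ vanishes to order $d$ at the origin. Schwarz's lemma on the polydisc of radius $m^{1/4}$ gives
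$$\|P\circ\pi_{\rho'}\|_\infty\le(Lm^{-1/4})^d\exp(Cm^{3/2})\le e^{-5D}.\tag{A12}$$

Put $\Xi=\Phi_2(\cdot;\rho)-\Phi_2(\cdot;\rho')$. By (1), $c\delta\le|\Xi|\le C\delta$ on $K$. Define
$$\Psi_x=P\{u,v,\Phi_2(\cdot;\rho')+x\Xi\},\qquad f_j=\Xi^j\{(\partial_w^jP)\circ\pi_{\rho'}\}/j!,\qquad M=\max_{j\le J'}\|f_j\|_\infty.$$
Proposition 2 and (A10) imply $M\ge e^{-3D}$. Since $|\partial_w^jP|/j!\le2^m$ on $[0,1]^3$, Taylor's formula and (A10) give
$$\Big\|\Psi_x-\sum_{j\le J'}f_jx^j\Big\|_\infty\le e^{-4D}\qquad(|x|\le2J').\tag{A13}$$

*Step* 2*: translation.* As a function of $(u,v)$, $\Xi/\delta$ is holomorphic and uniformly bounded on a fixed complex neighbourhood of $[\Phi(-L),\Phi(L)]^2$. Truncating its Chebyshev expansion gives a real polynomial $\tilde\Xi(u,v)$, of degree at most $m^{1/2}$, with
$$\|\tilde\Xi/\Xi-1\|_\infty\le C\exp(-cm^{1/2}),\qquad\|\tilde\Xi\|_1\le\exp(Cm^{1/2}).$$
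For $x=0,\ldots,J'-1$, let
$$P_x=\sum_{j\le J'}(x\tilde\Xi)^j\,\partial_w^jP/j!.$$
This polynomial has degree at most $2m$ and $\|P_x\|_1\le e^m$. When $(a,b)\in K$ and $w\in[0,1]$, it is within $e^{-4D}$ of $P(u,v,w+x\tilde\Xi)$, by the estimate used for (A13). Now apply (A13) pointwise, at the arguments $x\tilde\Xi/\Xi$ and $1+x\tilde\Xi/\Xi$. With $\mu=M\exp(-cm^{1/2})\ge e^{-4D}$, we obtain
$$\|P_x\circ\pi_{\rho'}-\Psi_x\|_\infty+\|P_x\circ\pi_\rho-\Psi_{x+1}\|_\infty\le C\mu.$$
Hence (A11) gives $\|\Psi_{x+1}\|_2\le C(\|\Psi_x\|_\infty+\mu)$.

*Step* 3*: iteration.* The entire function $\Psi_{x+1}$ satisfies $|\Psi_{x+1}|_{2L}\le e^{Cm}$. On $K$ it is therefore within $e^{-4D}$ of its Taylor polynomial of degree $m^2$. By the Legendre expansion, a polynomial of that degree satisfies $\|\cdot\|_\infty\le(m^2+1)^2\|\cdot\|_2$. Thus
$$\|\Psi_{x+1}\|_\infty\le Cm^4(\|\Psi_x\|_\infty+\mu).$$
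By (A12), $\|\Psi_0\|_\infty\le\mu$. Induction gives $\|\Psi_x\|_\infty\le Cm^{4J'}\mu$ for $x=0,\ldots,J'$. Interpolating the polynomial in (A13) at these points, we find
$$M\le Cm^{4J'}\exp(-cm^{1/2})M.$$
Since $M>0$ and $J'$ is fixed, this is impossible for large $m$. $\square$

### *Proof of Corollary* 3

Keep the first $n'=\min\{n,\lfloor(\log q)/2\rfloor\}$ replicates. The empirical law of the columns has expected total variation distance at most $(4^{n'}/q)^{1/2}\le q^{-1/7}$ from $Q^{n'}_{\rho,G}$. Choose $(\hat\rho,\hat G)$ to minimize the distance from this empirical law, to within $1/q$. The triangle inequality gives $d_{n'}(\hat\rho)=O_{\rm p}(q^{-1/7})$. The result follows from Theorem 3(ii), because $\exp\{-c(n')^{3/2}\log n'\}=O(q^{-1})$ when $n'<n$. $\square$
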